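\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\vecq}{\mathbf{q}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\LogRet}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\CRP}{\mathrm{CRP}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\IA}{\mathrm{IA}}

\title{A Short Proof of the Universalization Theorem\\ for Investment Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To \emph{universalize} a parameterized investment strategy is to attain, online, the growth rate that its best parameters attain in hindsight. Akcoglu, Drineas, and Kao proved that Cover's wealth-weighted average does this when the parameters range over a product of simplices, the allocations on day $t$ have derivatives $O(t)$, and every stock receives an $\Omega(t^{-2})$ share of the wealth. We prove their theorem in a few lines, by observing that these hypotheses can replace linearity in a scaling argument of Blum and Kalai. With $d$ free parameters, the average trails the optimum by a factor $O(n^{4d})$ after $n$ days. We show that this order can be attained, and that the theorem fails without the lower bound on the shares. We also give one inequality that contains both the theorem and the classical binomial bound for constantly rebalanced portfolios, as Akcoglu, Drineas, and Kao asked.
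\end{abstract}

\section{Introduction}

An investor who follows a rule for dividing money among stocks usually has some parameters to set, and learns the best setting only after the market has moved. How much does this ignorance cost? For \emph{constantly rebalanced portfolios} ($\CRP$), which restore fixed proportions among $m$ stocks every day, Cover \cite{Cover} showed that it costs nothing in long-run growth rate. His algorithm gives an equal stake to every parameter setting and lets each stake grow separately. After $n$ days it trails the best setting by a factor of at most $\binom{n+m-1}{m-1}$ \cite{CO}.

Akcoglu, Drineas, and Kao \cite{ADK} carried the algorithm over to rules that depend on market history and are nonlinear in their parameters. Their main theorem \cite[Theorem~5]{ADK} gives the optimal growth rate under a bound on the derivatives of the allocations and a standing lower bound on the allocations themselves.\footnote{Statement numbers and descriptions of proofs refer to the arXiv version of \cite{ADK}.} Their proof finds a Euclidean ball of nearly optimal parameters. It bounds the gradient of the cumulative return through a lemma on ratios, moves the optimum away from the boundary one coordinate at a time, compares returns first along this move and then across the ball, and finally computes the volumes of balls and simplices.

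The proof given here needs none of these steps. We shrink the entire parameter space toward the optimum by a factor $s$. The copy lies inside the space, wherever the optimum is, and takes up a fraction $s^d$ of it, where $d$ is the dimension. For a suitable $s$, one inequality shows that each parameter in the copy gives each stock, on each day, at least $1-\frac1{2n}$ times the share that the optimum gives it. Each such parameter therefore earns at least half the optimal return.

The shrunken copy is due to Blum and Kalai \cite{BK}, whose analysis of $\CRP$ is the closest earlier argument; see also the exposition in \cite{Orton}. Hazan, Agarwal, and Kale \cite{HAK} applied it to exp-concave losses on general convex sets. These arguments control the return on the copy by linearity or concavity, which the strategies of \cite{ADK} need not have. Our observation is that the hypotheses of \cite{ADK} give the required control directly, stock by stock. Volume arguments for Lipschitz classes are also familiar from continuous exponential weights, for example in \cite{FK}. In Theorem~\ref{thm-smooth} we use a further known device, the absorption of an additive error by smoothing, which Wu, Heidari, Grama, and Szpankowski \cite{WHGS} use for prediction under logarithmic loss.

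Section~\ref{sec-strategies} describes the model. Section~\ref{sec-universal} proves the theorem, with the whole proof in Section~\ref{sec-proof}, and then gives two variations and some applications. Section~\ref{sec-limits} shows that the lower bound on the allocations cannot be omitted and that the exponent is sharp. Section~\ref{sec-further} lists open questions. The sampling algorithm of \cite[Section~4]{ADK} is a separate result, which we neither use nor reprove.

\section{Investment Strategies}
\label{sec-strategies}

We keep the notation of \cite{ADK}. Let $\calW_k=\{\vecw\in[0,1]^k:\sum_j w_j=1\}$. The parameter space is $\bbW=\calW_k^\ell$, where $k\ge2$ and $\ell\ge1$. It is a compact convex set of dimension
\[
d=(k-1)\ell,
\]
and its diameter in the norm $\|\cdot\|_1$ is $2\ell$. Let $\mu$ be the uniform probability measure on $\bbW$.

On each day $t\ge0$, an \emph{investment strategy} $S$ supplies a continuous map $S_t:\bbW\to\calW_m$, which may depend on any information available that morning. The coordinate $S_{ti}(\vecw)$ is the share of wealth placed in stock $i$ under parameters $\vecw$. The following examples are taken from \cite{ADK}.

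\paragraph{$\CRP$: Constantly Rebalanced Portfolio.} Here $\bbW=\calW_m$ and $S_t(\vecw)=\vecw$.

\paragraph{{$\MA[k]$: Moving Average Cross-over.}} The two ``stocks'' are a long and a short position in one security, and $\vecq_t\in(0,1]^k$ lists its recent normalized prices. For $(\vecw_F,\vecw_S)\in\calW_k^2$, the long position receives the share $g((\vecw_F-\vecw_S)\cdot\vecq_t)$. The function $g(y)$ is either the \emph{line} $(1+y)/2$ or the \emph{ramp} obtained by clipping $(1+ty)/2$ to $[0,1]$.

\paragraph{{$\IA[k]$: Indicator Aggregation.}} Stock $i$ has indicators $\vecq_{ti}\in(0,1]^k$, scaled so that $\max_i q_{tij}=1$ for each $j$. For $\vecw\in\calW_k$, its share is proportional to $\vecw\cdot\vecq_{ti}$.

\section{Universalization by Scaling}
\label{sec-universal}

\subsection{Universalization Defined}

Let $\vecx_t\in(0,\infty)^m$ list the factors by which the stocks change in value on day $t$. The \emph{cumulative return} and \emph{normalized log-return} of $S(\vecw)$ are
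\[
\Ret_n(\vecw)=\prod_{t=0}^{n-1}S_t(\vecw)\cdot\vecx_t
\qquad\text{and}\qquad
\LogRet_n(\vecw)=\frac1n\log\Ret_n(\vecw),
\]
with $\Ret_0=1$. Define $\Ret_n(U)$ and $\LogRet_n(U)$ in the same way for any online algorithm $U$. Let $\vecw_n^*$ maximize $\Ret_n$ over $\bbW$. We say that $U$ \emph{universalizes} $S$ if $\LogRet_n(U)\ge\LogRet_n(\vecw_n^*)-o(1)$ in every market. The algorithm $\U(S)$ of \cite{ADK} invests on day $t$ according to
\[
\U_t(S)=\frac{\int_\bbW S_t(\vecw)\Ret_t(\vecw)\,d\mu(\vecw)}{\int_\bbW\Ret_t(\vecw)\,d\mu(\vecw)}.
\]

We consider two conditions, with constants $c\ge1$ and $0<\varepsilon<1$. Each is required for all $t$ and $i$ and all parameters in $\bbW$:
\begin{align}
|S_{ti}(\vecw)-S_{ti}(\vecu)|&\le c(t+1)\|\vecw-\vecu\|_1, \tag{L}\label{eq-L}\\
S_{ti}(\vecw)&\ge\frac{\varepsilon}{2m(t+1)^2}. \tag{F}\label{eq-F}
\end{align}

\begin{remark}
Theorem~5 of \cite{ADK} assumes that the partial derivatives of $S_{ti}$ are bounded in absolute value by $c(t+1)$, where we may enlarge $c$ to be at least $1$. As $\bbW$ is convex, this implies the Lipschitz condition \eqref{eq-L} by the mean value theorem. The floor \eqref{eq-F} is the standing assumption made in \cite[Remark~6]{ADK} and used in the proof there. Thus Theorem~\ref{thm-main} below contains their theorem.
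\end{remark}

\subsection{The Main Theorem}
\label{sec-proof}

\begin{theorem}
\label{thm-main}
If $S$ satisfies \eqref{eq-L} and \eqref{eq-F}, then in every market and for every $n\ge1$,
\[
\frac12\left(\frac{\varepsilon}{8c\ell mn^4}\right)^{d}\Ret_n(\vecw_n^*)
\;\le\;\Ret_n(\U(S))\;\le\;\Ret_n(\vecw_n^*).
\]
Hence $0\le\LogRet_n(\vecw_n^*)-\LogRet_n(\U(S))\le(4d\log n+O(1))/n$, and $\U(S)$ universalizes $S$.
\end{theorem}

\begin{proof}
The daily returns $\U_t(S)\cdot\vecx_t=\int\Ret_{t+1}\,d\mu\big/\int\Ret_t\,d\mu$ telescope, as in \cite{Cover}, to
\begin{equation}
\label{eq-average}
\Ret_n(\U(S))=\int_\bbW\Ret_n\,d\mu.
\end{equation}
This gives the upper bound. For $\vecu\in\bbW$ and $0<s\le1$, the set $B_s(\vecu)=(1-s)\vecu+s\bbW$ lies in $\bbW$ by convexity. Being a copy of $\bbW$ scaled by $s$ about $\vecu$, it satisfies
\begin{equation}
\label{eq-copy}
\mu(B_s(\vecu))=s^d
\qquad\text{and}\qquad
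\|\vecw-\vecu\|_1\le2\ell s\quad\text{for all }\vecw\in B_s(\vecu).
\end{equation}
Take $\vecu=\vecw_n^*$ and $s=\varepsilon/(8c\ell mn^4)$. For $\vecw\in B_s(\vecu)$ and $t<n$, conditions \eqref{eq-L} and \eqref{eq-F} give
\[
S_{ti}(\vecw)\;\ge\;S_{ti}(\vecu)-2c\ell ns
\;=\;S_{ti}(\vecu)-\frac1{2n}\cdot\frac{\varepsilon}{2mn^2}
\;\ge\;\Big(1-\frac1{2n}\Big)S_{ti}(\vecu).
\]
Multiply by $x_{ti}$, sum over $i$, and take the product over $t$ to get $\Ret_n(\vecw)\ge(1-\frac1{2n})^n\Ret_n(\vecu)\ge\frac12\Ret_n(\vecu)$. So the integral in \eqref{eq-average} is at least $\frac12s^d\,\Ret_n(\vecu)$.
\end{proof}

\begin{remark}
Since $d<k\ell$, this includes the rate $(4k\ell\log n+O(1))/n$ stated in the proof in \cite{ADK}. (The volume computation there also yields the coefficient $4d$.) Our proof works for any compact convex parameter space of dimension $d$ and diameter at most $2\ell$.
\end{remark}

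\subsection{Strategies without a Floor}

When $S$ violates \eqref{eq-F}, Akcoglu, Drineas, and Kao run their algorithm on the smoothed strategy
\[
\bar S_{ti}(\vecw)=(1-\eta_t)S_{ti}(\vecw)+\frac{\eta_t}{m},
\qquad \eta_t=\frac{\varepsilon}{2(t+1)^2}.
\]
Our argument compares $\U(\bar S)$ directly with the original $S$, and doing so lowers the exponent from $4d$ to $3d$.

\begin{theorem}
\label{thm-smooth}
Let $S$ satisfy \eqref{eq-L}, and let $\Ret_n(\vecw_n^*)$ be its optimal return. In every market and for every $n\ge1$,
\[
\Ret_n(\U(\bar S))\ge(1-\varepsilon)\left(\frac{\varepsilon}{4c\ell mn^3}\right)^d\Ret_n(\vecw_n^*).
\]
In particular, $\U(\bar S)$ universalizes $S$.
\end{theorem}

\begin{proof}
Take $\vecu=\vecw_n^*$ and $s=\varepsilon/(4c\ell mn^3)$, so that $2c\ell ns\le\eta_t/m$ for $t<n$. For $\vecw\in B_s(\vecu)$, \eqref{eq-L} and \eqref{eq-copy} give
\[
\bar S_{ti}(\vecw)\ge(1-\eta_t)\Big(S_{ti}(\vecw)+\frac{\eta_t}m\Big)\ge(1-\eta_t)S_{ti}(\vecu).
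\]
Since $\prod_t(1-\eta_t)\ge1-\sum_t\eta_t\ge1-\varepsilon$, the return of $\bar S(\vecw)$ is at least $(1-\varepsilon)\Ret_n(\vecu)$ on a set of measure $s^d$. Now apply \eqref{eq-average}, which holds for every strategy, to $\bar S$.
\end{proof}

\subsection{Recovering the Binomial Bound}

Section~5 of \cite{ADK} asks whether the general proof can be refined so that the known analysis of $\CRP$, with its bound $\binom{n+m-1}{m-1}$, becomes a special case. It suffices to integrate over the scale $s$, as Blum and Kalai \cite{BK} do for $\CRP$.

\begin{theorem}
\label{thm-binomial}
Fix $n\ge1$ and $a\ge1$. Suppose that for all $t<n$, all $i$, all $\vecu\in\bbW$, and all $0<s\le1/a$,
\begin{equation}
\label{eq-a}
S_{ti}(\vecw)\ge(1-as)S_{ti}(\vecu)\qquad\text{whenever }\vecw\in B_s(\vecu).
\end{equation}
Then
\[
\frac{\Ret_n(\vecw_n^*)}{\Ret_n(\U(S))}\le a^d\binom{n+d}{d}.
\]
\end{theorem}

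\begin{proof}
Let $f=\Ret_n/\Ret_n(\vecw_n^*)$, which takes values in $(0,1]$. For $0<y<1$, \eqref{eq-a} with $s=(1-y)/a$ shows that $f\ge y^n$ on $B_s(\vecw_n^*)$. By \eqref{eq-average} and \eqref{eq-copy},
\[
\frac{\Ret_n(\U(S))}{\Ret_n(\vecw_n^*)}
=\int_0^1\mu\{f\ge y^n\}\,ny^{n-1}\,dy
\ge\frac{n}{a^d}\int_0^1(1-y)^dy^{n-1}\,dy
=\frac{n!\,d!}{a^d\,(n+d)!}.\qedhere
\]
\end{proof}

Under \eqref{eq-L} and \eqref{eq-F}, condition \eqref{eq-a} holds with $a=4c\ell mn^3/\varepsilon$, because
\[
2c\ell ns=as\cdot\frac{\varepsilon}{2mn^2}\le as\,S_{ti}(\vecu).
\]
This gives the factor $O(n^{4d})$ of Theorem~\ref{thm-main} again. For $\CRP$, condition \eqref{eq-a} holds with $a=1$, and $d=m-1$, so the factor is exactly $\binom{n+m-1}{m-1}$. Both results are therefore cases of Theorem~\ref{thm-binomial}.

\subsection{Applications to Trading and Portfolio Strategies}

\begin{corollary}
The following hold in every market, without assuming \eqref{eq-F}.
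\begin{enumerate}
\item If every $S_t$ is affine, as for $\CRP$ and for $\MA[k]$ with the line, then $\Ret_n(\vecw_n^*)\le\binom{n+d}{d}\Ret_n(\U(S))$.
\item If $S=\IA[k]$, then $\Ret_n(\vecw_n^*)\le m^{k-1}\binom{n+k-1}{k-1}\Ret_n(\U(S))$.
\item If $S=\MA[k]$ with the ramp, then $\U(\bar S)$ universalizes $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\vecw\in B_s(\vecu)$ as $(1-s)\vecu+s\vecv$ with $\vecv\in\bbW$.

(1) We have $S_{ti}(\vecw)=(1-s)S_{ti}(\vecu)+sS_{ti}(\vecv)\ge(1-s)S_{ti}(\vecu)$, so \eqref{eq-a} holds with $a=1$.

(2) Write $S_{ti}=N_i/D$, where $N_i(\vecw)=\vecw\cdot\vecq_{ti}$ and $D=\sum_iN_i$. The scaling of the indicators gives $1\le D\le m$ on $\bbW$. Hence $N_i(\vecw)\ge(1-s)N_i(\vecu)$ and $D(\vecw)\le(1-s+ms)D(\vecu)$. Since $\frac{1-s}{1-s+ms}\ge1-ms$, condition \eqref{eq-a} holds with $a=m$.

(3) The ramp is $\frac t2$-Lipschitz and the prices lie in $(0,1]$. So \eqref{eq-L} holds with $c=1$, and Theorem~\ref{thm-smooth} applies.
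\end{proof}

\section{Limits of the Universalization Algorithm}
\label{sec-limits}

Two examples show that Theorem~\ref{thm-main} cannot be strengthened by deleting \eqref{eq-F} or by lowering the power of $n$.

\begin{theorem}
Let $m=2$, $k\ge2$, $\ell\ge1$, and $0<\varepsilon<1$.
\begin{enumerate}
\item There is a smooth strategy $S$ satisfying \eqref{eq-L} with $c=1$ such that $\U(S)$ does not universalize $S$.
\item There are a smooth strategy $S$, satisfying \eqref{eq-L} with $c=1$ and \eqref{eq-F}, and a market in which $\Ret_n(\U(S))/\Ret_n(\vecw_n^*)=O(n^{-4d})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\vecu\in\bbW$ have each of its $\ell$ blocks equal to $(1,0,\ldots,0)$, and let $z(\vecw)=\sum_{\iota=1}^\ell(1-w_{\iota1})$. Then $z\ge0$ and $z(\vecu)=0$. For $0<r\le1$, the inequality $z(\vecw)\le r$ forces every $w_{\iota1}\ge1-r$, so that $\vecw\in B_r(\vecu)$. Thus $\mu\{z\le r\}\le r^d$ for all $r>0$, and for $\lambda>0$,
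\begin{equation}
\label{eq-laplace}
\int_\bbW e^{-\lambda z}\,d\mu=\int_0^\infty\lambda e^{-\lambda r}\mu\{z\le r\}\,dr\le\frac{d!}{\lambda^d}.
\end{equation}
In each example we choose a positive function $S_{t1}$, set $S_{t2}=1-S_{t1}$, and use the market $\vecx_t=(1,\,2^{-t-1}\min_\bbW S_{t1})$. Then $S_{t1}\le S_t\cdot\vecx_t\le(1+2^{-t-1})S_{t1}$. As $\prod_t(1+2^{-t-1})\le e$, \eqref{eq-average} gives
\begin{equation}
\label{eq-upper}
\frac{\Ret_n(\U(S))}{\Ret_n(\vecw_n^*)}
\le\frac{\Ret_n(\U(S))}{\Ret_n(\vecu)}
\le e\int_\bbW\prod_{t=0}^{n-1}\frac{S_{t1}(\vecw)}{S_{t1}(\vecu)}\,d\mu(\vecw).
\end{equation}

(1) Let $S_{t1}=2^{-t}e^{-2^tz}$, whose partial derivatives on $\bbW$ lie in $[0,1]$. The product in \eqref{eq-upper} equals $e^{-(2^n-1)z}$. By \eqref{eq-laplace}, the ratio of returns is at most $e\,d!\,(2^n-1)^{-d}$. Hence $\LogRet_n(\vecw_n^*)-\LogRet_n(\U(S))\ge d\log2-o(1)$.

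(2) Let
\[
S_{t1}=\frac{\varepsilon}{4(t+1)^2}\Big(1+e^{-(t+1)^3z}\Big).
\]
Its partial derivatives on $\bbW$ lie in $[0,t+1]$, and $\frac{\varepsilon}{4(t+1)^2}\le S_{t1}\le\frac12\le S_{t2}$. So \eqref{eq-L} and \eqref{eq-F} hold. The product in \eqref{eq-upper} equals $\prod_{j=1}^n\frac12(1+e^{-j^3z})$. For $y\ge0$ we have $1-e^{-y}\ge\frac12\min(y,1)$, and therefore $\frac12(1+e^{-y})\le e^{-\min(y,1)/4}$. Every factor is at most $1$, and at least $n/2$ of them have $j\ge n/2$. The product is thus at most
\[
\exp\Big(-\frac n8\min\Big(\frac{n^3z}8,\,1\Big)\Big)\le e^{-n^4z/64}+e^{-n/8}.
\]
By \eqref{eq-laplace}, its integral is at most $d!\,64^dn^{-4d}+e^{-n/8}=O(n^{-4d})$.
\end{proof}

\section{Further Research}
\label{sec-further}

We have derived the universalization theorem from a single scaled copy of the parameter space. The examples of Section~\ref{sec-limits} concern only the algorithm $\U(S)$, and we have not determined the best exponent that an arbitrary online algorithm can guarantee under \eqref{eq-L}. On the computational side, the sampling methods of \cite{KV,ADK} rely on log-concavity of $\Ret_n$, which condition \eqref{eq-a} does not require. It would be useful to know which other strategies satisfying \eqref{eq-a} admit an implementation in time polynomial in the number of parameters. The strategy $\IA[k]$ is a natural first case.

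\end{document}
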